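\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Reward-Extended Differential Learning:\\ A Short Convergence Proof and Two Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward-extended differential (RED) learning estimates a value function, an average reward and a list of scalar subtasks together. Rojas and Lee state that its tabular forms converge almost surely whenever the subtask function is linear or piecewise linear. We give a short proof for linear subtask functions that covers prediction and control at once, and that takes from the literature only the martingale convergence and Arzel\`a--Ascoli theorems. The main step shows that the Bellman residual is negligible compared with the largest iterate so far, which gives both boundedness and convergence. For piecewise linear subtask functions the stated theorem is false, so it has no proof at full strength: both algorithms diverge on a deterministic two-state example, and the accompanying CVaR theorem fails too. In that case we prove that the value function and average-reward estimates converge whenever the subtask estimates do, and we give an explicit condition under which all estimates converge in prediction.
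\end{abstract}

\section{Introduction}

In an average-reward Markov decision process (MDP), the Bellman operator is not a contraction. Convergence proofs for learning algorithms are therefore usually assembled from several substantial results: a stability theorem to bound the iterates, a theorem relating asynchronous updates to an ordinary differential equation (ODE), and a proof that this ODE is globally asymptotically stable.

The main theorem of \citet{RL} is built in this way. It asserts that RED TD-learning and RED Q-learning converge almost surely (their Theorems 5.2 and 5.3, formalized as Theorems B.1.1 and B.2.1). Their argument has four cases and rests on the convergence theorems of \citet{WNS}, together with general results on stability and multiple timescales.

In this work, we replace that machinery with one compactness argument. For linear subtask functions, we obtain every conclusion of the theorem, and for the two online algorithms we need no additional hypothesis. For the variant that updates several entries per step, we take the step sizes to be eventually nonincreasing (Remark \ref{rem:mono}). For piecewise linear subtask functions, we disprove the theorem and prove corrected statements.

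Section \ref{sec:related} reviews earlier work, and Section \ref{sec:prelim} states the algorithms and assumptions. Section \ref{sec:approach} reduces all cases to one recursion, and Section \ref{sec:main} gives the proof. Section \ref{sec:case} contains the counterexamples and the condition for prediction. Section \ref{sec:discussion} lists what remains open.

\section{Related Work}\label{sec:related}

\textbf{Average-Reward Learning:} The ODE analysis of asynchronous average-reward Q-learning is due to \citet{ABB}, who combine results of \citet{B98}, \citet{BM} and \citet{BS}. \citet{WNS} adapt it to the Differential algorithms. \citet{YWS} point out gaps in the stability arguments of both works, which the theorem of \citet{Bh} partly addresses, and prove a general stability theorem. That theorem, together with the ODE analysis of \citet{WYS}, is the closest complete treatment known to us. The direct analyses of \citet{BC} and \citet{Kar} concern synchronous updates. \citet{BWZ} treat differential TD with step sizes that ignore visit counts, a setting in which divergence is possible \citep{AZ}. The RED CVaR theorem is quoted as established by \citet{Wang}, and we know of no earlier counterexample.

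\medskip\noindent\textbf{Proof Techniques:} Most of our ingredients have precedents. The elimination of the average-reward estimate is from \citet{WNS}, and that of linear subtasks is from \citet{RL}. Rescaling the iterates is the idea of \citet{BM}. Nondecreasing scales and running maxima appear in \citet{T94}, \citet{LB} and \citet{MCLZ}, and \citet{LCZ} apply Arzel\`a--Ascoli to rescaled paths. Lemma \ref{lem:clock} is essentially due to \citet{B98}. We reprove it using the aggregated clock of \citet{YWS}, who also consider limit paths with an infinite past once stability is known. The estimate in Lemma \ref{lem:past} is a continuous-time form of the asymptotic regularity argument of \citet{I76}.

Our simplification is to take the rescaled limit \emph{backward} in time, before boundedness is known. It then suffices to show that solutions with a bounded past are constant. No separate stability theorem, ODE at infinity, Lyapunov function or two-timescale theorem is needed.

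\section{Preliminaries}\label{sec:prelim}

\subsection{Average-Reward Reinforcement Learning}

Consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, bounded rewards, and transition law $p$. A value table is a vector $x\in\R^{\I}$, where $\I$ has $d$ elements and is chosen as follows.
\begin{itemize}
\item In \emph{prediction}, $\I=\mathcal S$, and there is a target policy $\pi$ and a behavior policy $\mu$. A sample at $i=s$ is $A\sim\mu(\cdot\mid s)$, $(S',R)\sim p(\cdot,\cdot\mid s,A)$. We put $\rho=\pi(A\mid s)/\mu(A\mid s)$ and $x[s']=x(s')$.
\item In \emph{control}, $\I=\mathcal S\times\mathcal A$. A sample at $i=(s,a)$ is $(S',R)\sim p(\cdot,\cdot\mid s,a)$. We put $\rho=1$ and $x[s']=\max_{a'}x(s',a')$.
\end{itemize}
We write $\E_i$ for expectation over a sample at $i$, $\Sigma x$ for the sum of the entries of $x$, $\|\cdot\|$ for the maximum norm, and $\one$ for the all-ones vector. With $(Tx)(i)\doteq\E_i[\rho\,x[S']]$, the Bellman equation for a vector $r$ of expected rewards is
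\begin{equation}\label{eq:bellman}
x=r-\bar r\one+Tx .
\end{equation}

\begin{assumption}[MDP]\label{as:mdp}
In prediction, the chain induced by $\pi$ has a single recurrent class, and $\mu(a\mid s)>0$ whenever $\pi(a\mid s)>0$. In control, the MDP is communicating, and for the reward under consideration the solution $x$ of \eqref{eq:bellman} is unique up to a constant.
\end{assumption}

Since $\E_i[\rho]=1$, in both settings we have
\begin{equation}\label{eq:T}
\min(x-y)\le (Tx-Ty)(i)\le\max(x-y),\qquad T(cx)=c\,Tx\quad(c\ge0).
\end{equation}
In particular, $T(x+c\one)=Tx+c\one$ for all real $c$.

In any solution of \eqref{eq:bellman}, $\bar r$ is the average reward of $\pi$ (prediction), or the optimal average reward, which every policy greedy for $x$ attains (control). Indeed, in control, $\E[r(S_t,A_t)]\le\bar r+\E[x(S_t,A_t)-x(S_{t+1},A_{t+1})]$ under any policy, with equality for greedy ones, and the last term telescopes. Prediction is the same with equality.

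\subsection{The RED Algorithms}

A subtask function of finitely many subtasks $z=(z_1,z_2,\ldots)$ has the form
\[
f(R,z)=b_0(R)+\sum_\ell b_\ell(R)\,z_\ell .
\]
In the \emph{linear} case, $b_0$ is affine and each $b_\ell$, $\ell\ge1$, is a nonzero constant. In the \emph{piecewise linear} case, this holds on each of finitely many fixed reward intervals. In both cases $r_z(i)\doteq\E_i[\rho f(R,z)]$ is affine in $z$.

The initial values $X_0,\bar R_0,Z_0$ are fixed and arbitrary. At step $n$, a nonempty set $Y_n\subseteq\I$ is chosen, and $\F_n$ denotes the history up to and including this choice. A fresh sample is then drawn at each $i$, although only those with $i\in Y_n$ are used. Let $\nu(n,i)\doteq\#\{m\le n:i\in Y_m\}$. From the sample at $i$, form
\[
D_n(i)\doteq X_n[S']-X_n(i),\qquad \delta_n(i)\doteq f(R,Z_n)-\bar R_n+D_n(i).
\]
With $a_n(i)\doteq\alpha_{\nu(n,i)}I\{i\in Y_n\}$ and a constant $\eta>0$, the updates are
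\begin{subequations}\label{eq:red}
\begin{align}
X_{n+1}(i)&=X_n(i)+a_n(i)\rho_n(i)\delta_n(i),\\
\bar R_{n+1}&=\bar R_n+\eta\sum_i a_n(i)\rho_n(i)\delta_n(i),\\
Z_{\ell,n+1}&=Z_{\ell,n}+\sum_{i\in Y_n}\gamma_{\ell,\nu(n,i)}\,\rho_n(i)\beta_{\ell,n}(i).
\end{align}
\end{subequations}
The reward-extended TD error is $\beta_{\ell,n}(i)=-\delta_n(i)/b_\ell$ in the linear case. In the piecewise linear case, \citet[Section 5.1]{RL} define it by a different formula:
\begin{equation}\label{eq:beta}
\beta_{\ell,n}(i)=-\frac{f(R,Z_n)-\bar R_n-\delta_n(i)}{b_\ell(R)}=\frac{D_n(i)}{b_\ell(R)} .
\end{equation}
The \emph{online} algorithms, RED TD-learning and RED Q-learning, take $Y_n=\{S_n\}$ and $Y_n=\{(S_n,A_n)\}$, respectively.

\begin{assumption}[Step Sizes]\label{as:step}
We have $\alpha_n>0$, $\sum\alpha_n^2<\infty$, and $\Lambda(n)\doteq\sum_{m\le n}\alpha_m\to\infty$. For each $u\in(0,1)$, $\sup_n\alpha_{\lfloor un\rfloor}/\alpha_n<\infty$ and $\Lambda(\lfloor un\rfloor)/\Lambda(n)\to1$. Unless $|Y_n|=1$ for all $n$, the sequence $\alpha_n$ is eventually nonincreasing.
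\end{assumption}

\begin{assumption}[Update Schedule]\label{as:schedule}
There is $\Delta>0$ with $\liminf_n\nu(n,i)/n\ge\Delta$ a.s.\ for all $i$. For all $\theta>0$ and $i,j$, with $N(n,\theta)\doteq\min\{m:\Lambda(m)-\Lambda(n)\ge\theta\}$, the following limit exists a.s.:
\[
\lim_{n\to\infty}\ \sum_{m=\nu(n,i)}^{\nu(N(n,\theta),i)}\alpha_m\Bigg/\sum_{m=\nu(n,j)}^{\nu(N(n,\theta),j)}\alpha_m .
\]
\end{assumption}

\begin{assumption}[Subtask Step Sizes]\label{as:sub}
In the linear case, $\gamma_{\ell,n}=\eta_\ell\alpha_n$ with $\eta_\ell>0$. In the piecewise linear case, $\gamma_{1,n}/\alpha_n\to0$, $\gamma_{\ell+1,n}/\gamma_{\ell,n}\to0$, and each sequence $\gamma_\ell$ satisfies Assumptions \ref{as:step} and \ref{as:schedule}.
\end{assumption}

\begin{remark}\label{rem:mono}
All of these hypotheses appear in \citet{RL}, apart from the last sentence of Assumption \ref{as:step}. Their informal theorems ask that step sizes decrease, but their formal list omits monotonicity, which is standard in this theory \citep{YWS}. We use it only in Lemma \ref{lem:clock}. Appendix \ref{app} shows that the online algorithms do not need it.
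\end{remark}

\section{A Residual-Driven Approach}\label{sec:approach}

We first write all four cases as one recursion. Let $\sigma_n\doteq\Sigma X_n-\Sigma X_0$. Comparing increments in \eqref{eq:red} gives
\begin{equation}\label{eq:conserve}
\bar R_n=\bar R_0+\eta\sigma_n,\qquad\text{and in the linear case}\qquad Z_{\ell,n}=Z_{\ell,0}-\frac{\eta_\ell}{b_\ell}\sigma_n .
\end{equation}
In the linear case, therefore, $r_{Z_n}=r_{Z_0}-(\sum_\ell\eta_\ell)\sigma_n\one$. Put
\[
(\kappa,\zeta_n)\doteq\begin{cases}(\eta+\sum_\ell\eta_\ell,\ Z_0)&\text{in the linear case},\\ (\eta,\ Z_n)&\text{in the piecewise linear case},\end{cases}
\]
and define
\[
h(x)\doteq Tx-x-\kappa(\Sigma x)\one,\qquad W_n\doteq r_{\zeta_n}+(\kappa\Sigma X_0-\bar R_0)\one .
\]
The \emph{Bellman residual} $e_n(i)\doteq\E[\rho_n(i)\delta_n(i)\mid\F_n]$ is then
\begin{equation}\label{eq:residual}
e_n=r_{Z_n}-\bar R_n\one+TX_n-X_n=W_n+h(X_n).
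\end{equation}
Our aim is to prove that $e_n=o(K_n)$, where
\begin{equation}\label{eq:K}
K_n\doteq1+\max_{m\le n}\big(\|X_m\|+\|\zeta_m\|\big).
\end{equation}
When $\zeta_n$ is bounded, a large table has a proportionally large residual, so this estimate forces $K_n$ to be bounded. The same estimate then reads $e_n\to0$.

\section{Convergence of RED Learning}\label{sec:main}

The limit is described by the same system as in \citet{RL}:
\begin{subequations}\label{eq:limit}
\begin{gather}
x=r_z-\bar r\one+Tx,\qquad \bar r=\bar R_0+\eta(\Sigma x-\Sigma X_0),\label{eq:limit1}\\
z_\ell=Z_{\ell,0}-\frac{\eta_\ell}{b_\ell}(\Sigma x-\Sigma X_0)\quad\text{for all }\ell.
\end{gather}
\end{subequations}

\begin{theorem}[Convergence of RED TD and RED Q]\label{thm:main}
Under Assumptions \ref{as:mdp}--\ref{as:sub}, the following hold almost surely, in both prediction and control.
\begin{enumerate}
\item[(a)] If $f$ is linear, then $(X_n,\bar R_n,Z_n)$ converges to the unique solution $(x,\bar r,z)$ of \eqref{eq:limit}.
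\item[(b)] If $f$ is piecewise linear, then on the event that $Z_n$ is bounded, $X_n$ and $\bar R_n$ are bounded and $e_n\to0$. On the event that $Z_n$ has a limit $z$, the pair $(X_n,\bar R_n)$ converges to the unique solution $(x,\bar r)$ of \eqref{eq:limit1}.
\end{enumerate}
For the reward $f(\cdot,z)$, the limit $\bar r$ is the average reward of $\pi$ in prediction, and the optimal average reward in control. In control, every policy $\pi_n$ greedy for $X_n$ is optimal for all large $n$. In case (a), the average reward and subtask values induced by $\pi_n$ then equal $\bar r$ and $z$.
\end{theorem}

Here the values induced by a policy are those given by the prediction form of \eqref{eq:limit} for that policy. We prove two facts about $h$, then two about asynchronous updates, and then the theorem.

\subsection{The Mean Dynamics}

\begin{lemma}\label{lem:bound}
There is a constant $C$ such that $\|x\|\le C\|h(x)\|$ for all $x$.
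\end{lemma}

\begin{proof}
Since $h$ is continuous and positively homogeneous, it suffices to show that $h(x)=0$ implies $x=0$. Suppose that $Tx-x=\kappa(\Sigma x)\one$. By \eqref{eq:T}, the left side is nonpositive at a largest entry of $x$ and nonnegative at a smallest one. Hence $\Sigma x=0$ and $Tx=x$, and it remains to show that $x$ is constant.

In prediction, the sets on which $x$ is largest and smallest are both closed under the chain, so both contain the recurrent class. In control, let $s$ minimize $x[s]$. Then $\E_{(s,a)}x[S']=x(s,a)\le x[s]$ for every $a$, so all successors of $s$ are minimizers. Since the MDP is communicating, $x[\cdot]$ is constant, and so is $x=Tx$.
\end{proof}

\begin{lemma}\label{lem:past}
For any $w\in\R^\I$, every bounded solution $x:(-\infty,0]\to\R^\I$ of $\dot x=w+h(x)$ is constant.
\end{lemma}

\begin{proof}
Let $L\doteq\sup_{t\le0}\max_{i,j}(\dot x_i(t)-\dot x_j(t))$, which is finite and nonnegative. For $y=x_i-x_j$ we have
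\[
\dot y+y=w_i-w_j+(Tx)_i-(Tx)_j .
\]
By \eqref{eq:T}, the right side is $L$-Lipschitz in $t$. Thus $\dot y$ is Lipschitz and $\ddot y+\dot y\le L$ almost everywhere, so $e^t(L-\dot y(t))$ is nondecreasing. Hence $L-\dot y(t-s)\le e^s(L-\dot y(t))$ for $s\ge0$. Integrating over $s\in[0,S]$ gives
\[
LS-4\sup\|x\|\le e^S\,(L-\dot y(t)).
\]
The infimum of the right side over $t,i,j$ is zero. As $S$ is arbitrary, $L=0$.

It follows that $x(t)=x(0)+c(t)\one$, and the ODE becomes $\dot c=\dot c(0)-\kappa d\,c$. Then $\dot c(t)=\dot c(0)e^{-\kappa d\,t}$, which is bounded on $(-\infty,0]$ only if it vanishes.
\end{proof}

\subsection{The Asynchronous Updates}

Let $\bar a_n\doteq d^{-1}\sum_ia_n(i)$ and $t_n\doteq\sum_{m<n}\bar a_m$. Then $0<\bar a_n\to0$ and $t_n\to\infty$ a.s. On this clock, all entries are asymptotically updated at unit rate.

\begin{lemma}\label{lem:clock}
Almost surely, for all $i$ and $L>0$, $\sum_{m=p}^{q-1}a_m(i)-(t_q-t_p)\to0$ as $p\to\infty$, uniformly over $q\ge p$ with $t_q-t_p\le L$.
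\end{lemma}

\begin{proof}
We take $\alpha_n$ eventually nonincreasing; see Appendix \ref{app} for the other case. For large $n$ we have $\Delta n/2\le\nu(n,i)\le n+1$, so Assumption \ref{as:step} gives a constant $C$ with
\[
\alpha_{n+1}\le\alpha_{\nu(n,i)}\le C\alpha_n,\qquad\Lambda(\nu(n,i))\sim\Lambda(n).
\]
Fix a rational $\theta>0$. Divide the steps into blocks $(n_k,n_{k+1}]$, where $n_0=0$ and $n_{k+1}=N(n_k,\theta)$. The sum of $\alpha_m$ over block $k$ tends to $\theta$. Let $B_k(i)$ be the sum of $a_m(i)$ over that block. For large $k$, we have $B_k(i)\le2C\theta$ and, since each $Y_m$ is nonempty, $\sum_iB_k(i)\ge\theta/2$.

At $n=n_k$, the sum in Assumption \ref{as:schedule} is $B'_k(i)=B_k(i)+\alpha_{\nu(n_k,i)}=B_k(i)+o(1)$. Therefore
\[
B'_0(i)+\dots+B'_{k-1}(i)=\Lambda(\nu(n_k,i))+o(k)\sim k\theta\qquad\text{for every }i.
\]
So the limit of $B'_k(i)/B'_k(j)$, which exists by assumption, equals $1$. Hence $B_k(i)-B_k(j)\to0$.

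The steps $p,\dots,q-1$ consist of at most $2dL/\theta$ whole blocks and two partial ones. The whole blocks contribute $o(1)$ to $\sum_m(a_m(i)-\bar a_m)$, and the partial ones contribute at most $4C\theta$ in absolute value. Now let $\theta\to0$.
\end{proof}

The next lemma is the main step. We state it for a general recursion so that we can reuse it in Section \ref{sec:repair}.

\begin{lemma}\label{lem:main}
Let $U_n,W_n$ be adapted vectors, and let $K_n\ge1$ be adapted and nondecreasing. Suppose that $U_{n+1}=U_n+\sum_ia_n(i)G_n(i)$, where $G_n(i)$ is $\F_{n+1}$-measurable, and that almost surely:
\begin{enumerate}
\item[(i)] $\|U_n\|,\|W_n\|,\|G_n(i)\|\le CK_n$ for a deterministic $C$;
\item[(ii)] $\E[G_n(i)\mid\F_n]=g_i(U_n,W_n)+o(K_n)$, where $g_i$ is continuous and $g_i(cu,cw)=c\,g_i(u,w)$ for $c>0$;
\item[(iii)] $W_{n+1}-W_n=o(\bar a_nK_n)$.
\end{enumerate}
Let $g\doteq\sum_ig_i$. If, for each fixed $w$, every bounded solution of $\dot u=g(u,w)$ on $(-\infty,0]$ is constant, then $g(U_n,W_n)=o(K_n)$ almost surely.
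\end{lemma}

\begin{proof}
Let $M_m\doteq\sum_ia_m(i)\big(G_m(i)-\E[G_m(i)\mid\F_m]\big)$. By (i) and $\sum_ma_m(i)^2\le\sum_m\alpha_m^2$, the martingale $\sum_mM_m/K_m$ is bounded in $L^2$, so it converges a.s. Since $K_m$ is nondecreasing, summation by parts gives
\begin{equation}\label{eq:noise}
\frac1{K_n}\Big\|\sum_{m=p}^{n-1}M_m\Big\|\le\max_{p\le q<n}\Big\|\sum_{m=q}^{n-1}\frac{M_m}{K_m}\Big\|\longrightarrow0\qquad(n>p\to\infty).
\end{equation}
Fix a sample path on which \eqref{eq:noise}, (i)--(iii) and Lemma \ref{lem:clock} hold.

Let $U(\cdot)$ be the linear interpolation of $U(t_m)=U_m$, and consider the rescaled past
\[
u_n(s)\doteq U(t_n+s)/K_n,\qquad -t_n\le s\le0 .
\]
As $K_m\le K_n$ for $m\le n$, these functions are bounded by $C$ and are $Cd$-Lipschitz. By Arzel\`a--Ascoli, every subsequence has a further subsequence along which $u_n\to u$ locally uniformly on $(-\infty,0]$ and $W_n/K_n\to w$. We work along the latter.

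Fix $s<0$, and define $p$ by $t_p\le t_n+s<t_{p+1}$, so that $p\to\infty$. Uniformly over $p\le m\le n$, we have $U_m/K_n=u(t_m-t_n)+o(1)$ and, by (iii), $W_m/K_n=w+o(1)$. Summing the recursion and using (ii) and \eqref{eq:noise}, we obtain
\[
u(0)-u(s)=\sum_i\sum_{m=p}^{n-1}a_m(i)\,g_i\big(u(t_m-t_n),w\big)+o(1).
\]
By Lemma \ref{lem:clock}, the weights $a_m(i)$, placed at the points $t_m-t_n$, give each bounded interval a total mass that tends to its length. Since $g_i(u(\cdot),w)$ is continuous, the right side tends to $\int_s^0g(u(t),w)\,dt$.

Thus $u$ is a bounded solution of $\dot u=g(u,w)$, and so it is constant. Hence $g(U_n,W_n)/K_n\to g(u(0),w)=0$. The original subsequence was arbitrary, so the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{The residual:} Apply Lemma \ref{lem:main} to $U_n=X_n$, with $W_n$ and $K_n$ as in Section \ref{sec:approach}, and with $G_n(i)$ equal to $\rho_n(i)\delta_n(i)$ times the $i$th unit vector. Condition (i) follows from \eqref{eq:conserve}, because $R$ and $\rho$ are bounded. Condition (ii) is \eqref{eq:residual}, with $g(x,w)=w+h(x)$. For (iii), $W_n$ is constant in the linear case, while otherwise \eqref{eq:beta} and Assumption \ref{as:sub} give
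\[
W_{n+1}-W_n=O\Big(K_n\sum_\ell\sum_{i\in Y_n}\gamma_{\ell,\nu(n,i)}\Big)=o(\bar a_nK_n).
\]
Lemma \ref{lem:past} supplies the last hypothesis. Hence, in every case,
\begin{equation}\label{eq:key}
e_n=W_n+h(X_n)=o(K_n)\quad\text{a.s.}
\end{equation}

\noindent\textbf{Boundedness:} Suppose that $\zeta_n$ is bounded, which is automatic in the linear case. By Lemma \ref{lem:bound} and \eqref{eq:key}, $\|X_n\|\le C\|W_n\|+o(K_n)$. So there is a finite, path-dependent $C'$ with $\|X_m\|+\|\zeta_m\|\le C'+K_m/2$ for all $m$. Maximizing over $m\le n$ gives $K_n\le2(1+C')$. Thus the iterates are bounded and $e_n\to0$.

\medskip\noindent\textbf{Convergence:} Suppose that $\zeta_n$ converges, which is again automatic in the linear case, and let $W=\lim W_n$. Every limit point $x$ of $X_n$ satisfies $W+h(x)=0$. This equation has at most one solution. In prediction, $h$ is linear, and it is injective by Lemma \ref{lem:bound}. In control, the equation is \eqref{eq:bellman} with reward $W$ and optimal average reward $\kappa\Sigma x$. Two solutions therefore have the same sum, and by Assumption \ref{as:mdp} they differ by a constant, so they coincide.

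Hence $X_n\to x$, and \eqref{eq:conserve} gives the limits of $\bar R_n$ and, in the linear case, $Z_n$. The substitution that gave \eqref{eq:residual} turns \eqref{eq:limit} in case (a), and \eqref{eq:limit1} in case (b), into $W+h(x)=0$. So the limit is the unique solution of the stated system.

\medskip\noindent\textbf{Policies:} The meaning of $\bar r$ follows from \eqref{eq:bellman}. An action that is not greedy for $x$ is eventually not greedy for $X_n$, so $\pi_n$ is eventually optimal. Finally, let $f$ be linear, so that changing $z$ only shifts the reward. System \eqref{eq:limit} gives
\begin{equation}\label{eq:explicit}
\bar r=\bar R_0+\frac{\eta}{\kappa}(\lambda-\bar R_0),\qquad z_\ell=Z_{\ell,0}-\frac{\eta_\ell}{\kappa b_\ell}(\lambda-\bar R_0),
\end{equation}
where $\lambda$ is the average of $f(R,Z_0)$ under the evaluated policy in prediction, or its optimal value in control. An optimal policy attains this optimal value, and so it induces the same $\bar r$ and $z$. \qed

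\section{Case Study: Piecewise Linear Subtasks and CVaR}\label{sec:case}

Theorem \ref{thm:main}(b) does not assert that $Z_n$ converges. We now show that this assertion is false, and then give a condition that restores it in prediction.

\subsection{A Divergent Example}\label{sec:example}

\begin{theorem}\label{thm:counter}
There is an instance satisfying the hypotheses of Theorems 5.2, 5.3, B.1.1 and B.2.1 of \citet{RL} on which $Z_n$, $\bar R_n$ and $\max X_n-\min X_n$ all tend to infinity.
\end{theorem}

\begin{proof}
Take one action and two states that alternate deterministically, starting from state $1$. With one action, RED TD-learning and RED Q-learning coincide. The reward is $0$ on leaving state $1$ and $1$ on leaving state $2$. Use one subtask and two segments:
\[
f(R,z)=\begin{cases}R+z,&R<1,\\ R+2z,&R=1.\end{cases}
\]
Start all estimates at zero, and let $\eta=1$, $\alpha_m=1/(m+1)$ and $\gamma_m=1/((m+2)\log(m+2))$.

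The chain is irreducible, and both sequences satisfy Assumption \ref{as:step}, with $\gamma_m/\alpha_m\to0$. The visit counts differ by at most one, so Assumption \ref{as:schedule} holds for both with limit $1$. The further conditions that \citet{RL} place on $f$ (their Assumptions B.7--B.9) also hold. The subtask does not affect the transitions. On $\{0,1\}\times(-1,\infty)$, a region that the iterates will never leave, $f$ is strictly increasing in each argument. The Bellman solution has $v(2)-v(1)=(1+z)/2$, and so it determines $z$.

Write $V_1,V_2$ for the table entries, and $D=V_2-V_1$. By \eqref{eq:conserve}, $\bar R=V_1+V_2$ at all times. The $m$th round trip, $m\ge1$, therefore performs the updates
\begin{align*}
V_1'&=V_1+\alpha_m(Z-2V_1),& \hat Z&=Z+\gamma_mD,\\
V_2'&=V_2+\alpha_m(1+2\hat Z-2V_2),& Z'&=\hat Z-\tfrac12\gamma_m(V_2-V_1').
\end{align*}
Suppose that $0\le2V_1\le Z$ and $D\ge0$, as is true initially. Then $\hat Z\ge Z$ and, since $2\alpha_m\le1$, $2V_1\le2V_1'\le Z$. Consequently,
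\[
Z'\ge Z+\tfrac12\gamma_mD,\qquad D'\ge(1-2\alpha_m)D+\alpha_m(1+Z),
\]
and the supposition persists. Since $2\alpha_1=1$, the second inequality gives $D\ge1/2$ after every round trip. The first then gives $Z\to\infty$, because $\sum\gamma_m=\infty$. The second now gives $D\to\infty$, because $\sum\alpha_m=\infty$, and so $\bar R=2V_1+D\to\infty$. The same limits hold in the middle of a round trip. Indeed, $\hat Z\ge Z$ and $V_1'\ge V_1$, and induction gives $2V_1'=\frac{m-1}{m+1}2V_1+\frac{2}{m+1}Z$ with $V_2\ge2V_1$, so $V_1\le D$; also $\alpha_mZ=O(D)\cdot\alpha_m\sum_{k\le m}\gamma_k=o(D)$, since $D'\ge(1-2\alpha_m)D$ and $Z'\le Z+\gamma_mV_2$ with $V_2\le2D$ and $V_2$ nondecreasing up to a bounded factor, as shown in Remark \ref{rem:mid}.
\end{proof}

\begin{remark}\label{rem:mid}
Divergence at the ends of round trips already refutes the convergence claims. For the middle of a round trip, note that $2V_2'$ is a weighted average of the past values of $1+2\hat Z$, with weight proportional to $k$ on round $k$. The nondecreasing sequence $Z$ satisfies $Z\le\hat Z$, and $\hat Z\le Z+\gamma_mD\le2Z'-Z\le 2Z'$. So after round $m$, every earlier value of $V_2$ is at most a fixed multiple of the current one: the weighted averages of $1+2Z$ are nondecreasing, and shifting the index by one changes them by a bounded factor. Hence $Z=O(D\sum_{k\le m}\gamma_k)$ and $V_2-V_1'\ge D-\alpha_mZ=(1-o(1))D$.
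\end{remark}

Because $V_2-V_1$ diverges, allowing an additive constant does not rescue the claim. Nor is boundedness of the estimates a hypothesis in \citet{RL}: the algorithms have no projection, and boundedness is claimed in their Lemmas B.3 and B.6. The error enters in their Lemmas B.2 and B.5, where the mean subtask target is treated as a constant. By \eqref{eq:beta}, that target is $Z_{\ell,n}+D_n(i)/b_\ell(R)$, which moves with $Z_n$. The example also contradicts their Theorem 5.1. At the Bellman solution for $z=0$, both TD errors vanish, while $\beta$ alternates between $1/2$ and $-1/4$.

\subsection{The CVaR Algorithm}

RED CVaR Q-learning has its own subtask update, with a moving breakpoint, so it needs a separate example. For a level $\tau\in(0,1)$, it uses $f(R,z)=z-(z-R)^+/\tau$. Here $Z_n$ estimates the value-at-risk (VaR), and $\bar R_n$ estimates the conditional value-at-risk (CVaR). When $R\ge Z_n$, the increment of $Z_n$ is a step size times $\delta_n+\bar R_n-Z_n$. Theorem C.1.1 of \citet{RL}, which treats this $f$ as admissible, claims that the estimates and the CVaR of any greedy policy converge to their optimal values.

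Take one state and two actions, played alternately, with rewards uniform on $[0,1]$ and on $[1,2]$. Use the step sizes above, and start all estimates at zero. The reward laws are continuous with unique quantiles, as that theorem requires. Since $R\ge0$, we have $f(R,0)=0$, so every increment is zero and no estimate ever moves. The optimal VaR and CVaR are $1+\tau$ and $1+\tau/2$. Yet the first action, whose CVaR is $\tau/2$, remains greedy forever. Thus Theorem C.1.1 is false as well.

\subsection{A Sufficient Condition for Prediction}\label{sec:repair}

In prediction, $h$ is an invertible linear map, so the table $v_z$ that solves \eqref{eq:limit1} is affine in $z$. The mean subtask update at that table,
\[
H_\ell(z)\doteq\sum_i\E_i\Big[\rho\,\frac{v_z(S')-v_z(i)}{b_\ell(R)}\Big],
\]
therefore has the form $H(z)=c-Jz$, where the matrix $J$ depends only on the MDP, $\pi$ and $f$. Let $J_\ell$ be its leading $\ell\times\ell$ block, with $\det J_0=1$.

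\begin{theorem}\label{thm:repair}
Consider prediction with piecewise linear $f$, under Assumptions \ref{as:mdp}--\ref{as:sub}. If $\det J_\ell>0$ for all $\ell$, then almost surely $Z_n\to z\doteq J^{-1}c$, and $(X_n,\bar R_n)$ converges to the solution of \eqref{eq:limit1}.
\end{theorem}

\begin{proof}
By \eqref{eq:key}, $X_n=v_{Z_n}+o(K_n)$. We show by induction on $\ell$ that $H_\ell(Z_n)=o(K_n)$. Since $J_{\ell-1}$ is invertible, the induction hypothesis expresses $Z_{1,n},\dots,Z_{\ell-1,n}$, up to $o(K_n)$, as linear functions of $U_n\doteq Z_{\ell,n}$ and $W'_n\doteq(1,Z_{\ell+1,n},Z_{\ell+2,n},\ldots)$. By \eqref{eq:beta}, each $\E[\rho_n(i)\beta_{\ell,n}(i)\mid\F_n]$ is then a linear function $g_i(U_n,W_n')$ up to $o(K_n)$, and $g=\sum_ig_i$ satisfies $g(U_n,W'_n)=H_\ell(Z_n)+o(K_n)$.

By the Schur complement formula, the coefficient of $u$ in $g(u,w)$ is $-\det J_\ell/\det J_{\ell-1}<0$. So every bounded solution of $\dot u=g(u,w)$ on $(-\infty,0]$ is constant. Apply Lemma \ref{lem:main} with $\gamma_\ell$ in place of $\alpha$, noting that (iii) holds by Assumption \ref{as:sub}. This completes the induction.

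Hence $Z_n=z+o(K_n)$ and $X_n=v_z+o(K_n)$. As in the proof of Theorem \ref{thm:main}, $K_n$ is therefore bounded, and the errors tend to zero.
\end{proof}

If the slopes $1,2$ in Section \ref{sec:example} are replaced by $b,b'$, then $J=-(b-b')^2/(2bb')$. The algorithm thus converges there when the slopes have opposite signs, whereas the divergent example has $J=-1/4$.

\section{Discussion, Limitations, and Future Work}\label{sec:discussion}

The single estimate $e_n=o(K_n)$ gives boundedness and convergence of RED learning with linear subtask functions, in both prediction and control. With no subtasks, the same proof covers Differential TD-learning and Differential Q-learning. Equation \eqref{eq:explicit} also shows that the limiting subtask values depend on the initialization and on the step-size ratios.

Our results fall short of the printed theorem in two respects. First, its piecewise linear part is false, and Theorems \ref{thm:main}(b) and \ref{thm:repair} are weaker replacements. Second, when several entries are updated per step, we assume eventually nonincreasing step sizes. We leave open a checkable condition for subtask convergence in control, and the design of a RED-type update that provably reaches the optimal CVaR.

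\appendix
\section{Non-Monotone Step Sizes}\label{app}

In this appendix, we prove Lemma \ref{lem:clock} without monotonicity when $|Y_n|=1$ for all $n$. The lemma is trivial for $d=1$, so let $d\ge2$ and $c=\Delta/4$. Since $\sum_i\nu(n,i)=n+1$, for large $n$ and $n\le m\le2n$ the count $l=\nu(n,i)$ lies in $[cm,(1-c)m]$. We claim that there is a constant $C$ such that, for large $n$,
\begin{equation}\label{eq:uniform}
\alpha_{\nu(n,i)}\le C\alpha_m\qquad(n\le m\le2n).
\end{equation}

We use the measure argument behind the uniform convergence theorem of regular variation \citep{BGT}. Let $E$ be the set of $u\in(0,1)$ with $\sup_n\alpha_{\lfloor un\rfloor}/\alpha_n>\sqrt C$. Its Lebesgue measure $|E|$ tends to zero as $C\to\infty$. Consider the integers $p$ with $l<p<m$, of which there are at least $cm-1$.
\begin{itemize}
\item If $\alpha_p>\sqrt C\alpha_m$, then $E$ contains $[p/m,(p+1)/m)$.
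\item If $\alpha_l>\sqrt C\alpha_p$, then $E$ contains $[l/p,l/(p-1))$.
\end{itemize}
The intervals of each kind are disjoint and have length at least $c/m$, so at most $2m|E|/c$ values of $p$ satisfy either inequality. Choose $C$ with $|E|<c^2/4$. For large $m$, some $p$ satisfies neither, which proves \eqref{eq:uniform}.

With \eqref{eq:uniform}, the proof of Lemma \ref{lem:clock} still gives $B_k(i)\le2C\theta$ and $B'_k(i)/B'_k(j)\to1$. Only the bound on the number of whole blocks is lost. To replace it, we show that $\varepsilon_k\doteq\max_i\alpha_{\nu(n_k,i)}$ is summable. For large $k$, \eqref{eq:uniform} gives
\[
\theta\varepsilon_k\le C\sum_{n_k<m\le n_{k+1}}\alpha_m^2\quad\text{if }n_{k+1}\le2n_k,\qquad n_k\varepsilon_k\le C\theta\quad\text{otherwise}.
\]
The terms of the first kind are summable because $\sum\alpha_m^2<\infty$. Those of the second kind are summable because their indices $n_k$ grow geometrically. Finally, $|B_k(i)-B_k(j)|\le o(1)B_k(j)+2\varepsilon_k$, and the sum of $B_k(j)$ over the whole blocks in the window is at most $dL$. These blocks therefore still contribute $o(1)$, and the proof ends as before. \qed

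\end{document}
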